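# The Cost of an Unknown Mean Deviation Subspace in High-Dimensional Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much dimension reduction can gain in multiple change point analysis. Consider $n$ independent $p$-dimensional Gaussian vectors with covariance $\sigma^2I$. Their mean changes at most $K$ times, and the jumps lie in an unknown subspace of dimension at most $q\le\min(p,K)$. Let $K\ge2$, let $n/K$ exceed a constant, and put $L=\log(en/K)$. Up to constant factors, the energy per change that is necessary and sufficient for locating most changes is
$$L+\sqrt{qL}+\min\Big\{\sqrt{pL},\ \sqrt{pq(q+L)/K}\Big\}.$$
No sparsity, minimum spacing or relation between $p$ and $n$ is assumed. When $n/K\to\infty$ and $q^2\ll KL\ll q\min(p,K)$, we also find an exact threshold. The minimax recoverable fraction of the variation in the mean jumps from zero to one as the $q$th eigenvalue of the between-segment scatter matrix crosses $\sigma^2\sqrt{pK}$. For segments of length at least of order $n/K$, a spectral algorithm attains the optimal order of energy, even under heteroscedastic sub-Gaussian noise. For shorter segments it can need more energy, and a lower bound for low-degree polynomials under a Gaussian prior matches the extra requirement up to logarithmic factors.

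*Key words and phrases:* Change points; Dimension reduction; Low-degree polynomials; Minimax rate; Moment deviation subspace; Phase transition.

## 1. Introduction

This research concerns mean changes that are too weak to be detected one at a time. Much is known about individual changes in high dimensions. Wang and Samworth [2018] estimated a sparse projection for each change. Liu et al. [2021] found the minimax rate for testing one change. Pilliat et al. [2023] showed that a dense change is detectable once its energy exceeds a multiple of $\sqrt{p\gamma}+\gamma$, where $\gamma$ is the logarithm of $n$ divided by the local spacing. They also showed that this cannot be improved in the worst case.

Zhu et al. [2025] proposed treating the changes together. They defined the central mean deviation subspace $S$ as the span of all jumps and observed that projecting onto $S$ preserves the change points. They gave an estimator of $S$ with a consistency theory for $p=o(n)$, and their simulations show large gains for detectors applied after projection. Their theorems concern $S$ and its dimension, which leaves the motivating question open. If $S$ must be learned from the same data, how weak can the changes be, and when is the reduction really free of loss?

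We answer this question for every dimension $p$. Let $K$ bound the number of changes, let $q$ bound $\dim S$, and put $L=\log(en/K)$.

1. Under isotropic Gaussian noise, with $K\ge2$ and $n/K$ above a constant, we find the minimax rate of segmentation and the corresponding energy boundary. The gain over $\sqrt{pL}+L$ can be as large as $\sqrt K$. It disappears once $q\gtrsim\sqrt{KL}$, although $q$ may still be far smaller than both $p$ and $K$.
2. In the same model, if $n/K\to\infty$ and $q^2\ll KL\ll q\min(p,K)$, there is an all-or-nothing transition with an exact constant.
3. Under heteroscedastic sub-Gaussian noise and a known minimum spacing, we construct a projection in polynomial time that remains useful when $p\gg n$. It attains the optimal order for evenly spaced changes. For uneven spacing, a low-degree lower bound gives evidence that its larger requirement is a computational barrier.

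The closest earlier result is that of Kaddouri and Ndaoud [2026], who extended work of Ndaoud [2022] to a hidden Markov chain with two means $\pm\theta$. In our notation their condition for almost full recovery is energy $\gg1+\sqrt{p/K}$. This agrees with our boundary for $q=1$ and even spacing. Here $q$ is arbitrary, and no mean value needs to recur. For clustering $n$ points into $q$ groups with $p\ge n$, Even et al. [2024] found a computational barrier at $\sqrt p\min(1,q/\sqrt n)$, up to logarithms, and a lower statistical one. In our problem the same expression, with $K$ in place of $n$, is already a statistical barrier.

Section 2 gives the minimax boundary and the sharp transition. Section 3 presents the algorithm and the low-degree bound. Section 4 discusses limitations. All proofs are in the Supplementary material that follows it.

## 2. Segmentation with an unknown mean deviation subspace

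We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(A)$ for the $j$th largest singular value of $A$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

### 2.1 The minimax boundary

Let
$$X_i=\mu_i+\epsilon_i\in\mathbb R^p,\qquad 1\le i\le n, \tag{2.1}$$
where, in this section, the $\epsilon_i$ are independent $N(0,\sigma^2I_p)$. Put $X=(X_1,\dots,X_n)$ and $M=(\mu_1,\dots,\mu_n)$. The change points $z_1^*<\dots<z^*_{K_0}$ are the indices $i$ with $\mu_i\ne\mu_{i+1}$, and $\delta_k$ is the jump at $z_k^*$. With $z_0^*=0$ and $z^*_{K_0+1}=n$, let
$$m_k=\min(z_k^*-z_{k-1}^*,\ z_{k+1}^*-z_k^*).$$
The *energy* of the $k$th change is $m_k\|\delta_k\|^2/\sigma^2$.

The central mean deviation subspace is $S=\mathrm{Span}\{\delta_1,\dots,\delta_{K_0}\}$. It is the range of the target matrix of Zhu et al. [2025], whose finite-sample form is
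$$\Delta=\frac2n\sum_{i=1}^n(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top .$$

Put $d=\min(p,K)$. For $1\le q\le d$, let $\mathcal M(K,q)$ be the class of all $M$ with $K_0\le K$ and $\dim S\le q$. Let $\mathcal M(K,q,m,\eta)$ be the subclass in which every segment has length at least $m$ and $m\|\delta_k\|^2\ge\eta\sigma^2$ for all $k$. An *estimator* is any rule, possibly randomized, that returns a set $z\subset\{1,\dots,n-1\}$ of at most $K$ points.

**Definition 2.1.** Let $\Pi_z$ be the orthogonal projection of $\mathbb R^n$ that averages within the segments defined by $z$. Set
$$\mathrm{Loss}(z)=\|M-M\Pi_z\|_F^2,\qquad \mathrm{Err}(z)=\frac1K\sum_{k=1}^{K_0}\min\Big\{1,\frac{\mathrm{dist}(z_k^*,z)}{m_k}\Big\}.$$

The total variation in the mean is $\mathrm{Loss}(\emptyset)=n\,\mathrm{tr}(\Delta)/2$, and $\mathrm{Loss}(z)$ is the part that $z$ fails to explain. The criterion $\mathrm{Err}$ charges $1/K$ for a missed change and less for a slightly misplaced one. We average over changes because a jump may be alone in its direction, and then it can borrow nothing from the others.

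Let $P_z=\Pi_z-\Pi_\emptyset$ and $F_r(A)=\sum_{j\le r}s_j(A)^2$. Define
$$\hat z_r\in\arg\max_{|z|=K}F_r(XP_z),\qquad 1\le r\le d. \tag{2.2}$$
This is the maximum likelihood segmentation under the constraint $\dim S\le r$. It is an ordered analogue of reduced $K$-means [De Soete and Carroll, 1994], and $\hat z_d$ is ordinary least squares.

The structural dimension need not be known. Draw an independent standard Gaussian matrix $W$, and compute $\hat z_1,\dots,\hat z_d$ from $X+\sigma W$. Let $\tilde z$ be the one that maximizes
$$\|(X-\sigma W)P_{\hat z_r}\|_F^2-\sigma^2\sqrt{pKr}.$$

Finally, put $L=\log(en/K)$ and $L_m=\log\{en/(Km)\}$, and define
$$\mathcal E(x)=x+\sqrt{qx}+\min\Big\{\sqrt{px},\ \sqrt{pq(q+x)/K}\Big\}. \tag{2.3}$$

**Theorem 2.1.** *Under model (2.1), let $K\ge2$, $1\le q\le\min(p,K)$ and $n\ge C_0K$. Then*
$$c\,\sigma^2K\mathcal E(L)\le\inf_{\hat z}\sup_{M\in\mathcal M(K,q)}\mathbb E\,\mathrm{Loss}(\hat z)\le\sup_{M\in\mathcal M(K,q)}\mathbb E\,\mathrm{Loss}(\tilde z)\le C\sigma^2K\mathcal E(L).$$

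The next theorem gives the same boundary in terms of locations.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1.*

*(a) If $M\in\mathcal M(K,q)$ and every change has energy at least $\eta$, then $\mathbb E\,\mathrm{Err}(\tilde z)\le C\mathcal E(L)/\eta$.*

*(b) If $m$ is a positive integer, $n\ge C_0Km$ and $\eta\le c\,\mathcal E(L_m)$, then*
$$\inf_{\hat z}\sup_{M\in\mathcal M(K,q,m,\eta)}\mathbb E\,\mathrm{Err}(\hat z)\ge1/4.$$

Part (b) with $m=1$ shows that $\mathcal E(L)$ is the energy boundary when the spacing is unrestricted.

**Remark 2.1.** There are two benchmarks.

- Without structure, that is, for $q=d$, the boundary has order $L+\sqrt{pL}$. When $p\gg L$, the subspace improves this order if and only if $q\ll\min\{p,K,\sqrt{KL}\}$.
- With $S$ known, the problem reduces to $p=q$ and the boundary has order $L+\sqrt{qL}$. An unknown subspace costs only a constant factor if and only if $pq=O(KL)$ or $p=O(q)$.

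Thus the quantity that pays for learning $S$ at the detection boundary is $KL$, which can be far smaller than $n$.

### 2.2 The sharp phase transition

When $q\sqrt{p/K}$ is the dominant term of (2.3), we can identify the constant. For $t>0$, let $\mathcal M_t$ consist of those $M\in\mathcal M(K,q)$ for which the $q$th largest eigenvalue of $\Delta$ satisfies
$$\frac n2\lambda_q(\Delta)\ge t\,\sigma^2\sqrt{pK}.$$

**Theorem 2.3.** *Under model (2.1), suppose that $n/K\to\infty$, $q^2=o(KL)$ and $KL=o\{q\min(p,K)\}$. Then, for fixed $t>0$,*
$$\inf_{\hat z}\sup_{M\in\mathcal M_t}\mathbb E\,\frac{\mathrm{Loss}(\hat z)}{\mathrm{Loss}(\emptyset)}\longrightarrow\begin{cases}1,&t<1,\\0,&t>1.\end{cases}$$
*For $t>1$ the limit is attained by $\hat z_q$ in (2.2).*

**Remark 2.2.** The value $\sigma^2\sqrt{pK}$ is where a spike separates from the noise spectrum of a $p\times K$ matrix [Baik et al., 2005, Benaych-Georges and Nadakuditi, 2012]. Forming that matrix requires the true segmentation. Theorem 2.3 shows that the search over all segmentations does not move the threshold, and that recovery is essentially complete immediately above it. If $p\gg K$, this happens where no consistent estimator of $S$ exists, since consistency requires $n\lambda_q(\Delta)\gg\sigma^2p$ [Cai and Zhang, 2018].

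## 3. A polynomial-time algorithm and its limits

### 3.1 The subspace construction

The estimator (2.2) involves an exhaustive search. We now give an efficient procedure and weaken the noise assumption. Suppose only that the $\epsilon_i$ are independent and
$$\mathbb E\exp(v^\top\epsilon_i)\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v\in\mathbb R^p. \tag{3.1}$$
The covariance matrices may be unknown and different at every time. Cross products between independent subsamples take the place of a pooled covariance correction.

**Algorithm 1.** The inputs are $K,q,\sigma$, an integer $h\ge1$ and a level $u\ge1$.

**Contrast step.** Form $N=\lfloor n/(4h)\rfloor$ consecutive blocks of length $4h$. For $a=1,\dots,4$, let $\bar X_{a,b}$ average the observations in block $b$ whose index equals $a$ modulo 4. Let $Y_a$ be the matrix with columns
$$Y_{a,b}=\sqrt h\,(\bar X_{a,b+1}-\bar X_{a,b-1})/(2\sigma),\qquad 2\le b\le N-1.$$

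**Dimension reduction step.** If $p<N$, let $B$ contain orthonormal eigenvectors for the $q$ largest eigenvalues of $Y_1Y_2^\top+Y_2Y_1^\top$. If $p\ge N$, let $V$ contain the $q$ leading right singular vectors of $Y_1^\top Y_2$. Then let $B$ be an orthonormal basis of a $q$-dimensional space containing the columns of $Y_2V$.

**Detection step.** Flag block $b$ if
$$\langle B^\top Y_{3,b},B^\top Y_{4,b}\rangle>\tau:=C_1\sqrt{u\{\mathrm{rank}(B)+u\}}.$$
Keep a maximal set of flagged blocks at mutual distance at least 3. Discard blocks until at most $K$ remain, and return their right endpoints.

The effect of the projection on a jump is governed by its *leverage*
$$\ell_k=\delta_k^\top\Big(\sum_j\delta_j\delta_j^\top\Big)^{+}\delta_k,$$
where $+$ denotes the pseudoinverse. The leverages sum to $\dim S\le q$.

**Theorem 3.1.** *Assume (3.1), $\dim S\le q\le\min(p,N-2)$, and that all segments have length at least $16h$. Put $e_k=h\|\delta_k\|^2/\sigma^2$. With probability at least $1-Ce^{-\min(p,N)}$, every $k$ with $e_k\ge C\ell_k\sqrt{pN}$ satisfies*
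$$\|B^\top\delta_k\|^2\ge c\min\Big\{1,\frac{e_k}{p\ell_k}\Big\}\|\delta_k\|^2.$$

No eigenvalue gap is required. The retained fraction may tend to zero, but the noise dimension falls from $p$ to $q$, and this is enough for detection.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Assume (3.1), $q\le\min(p,K)$, $m\ge C_\varepsilon$, $n\ge Km$, and*
$$\eta\ge C_\varepsilon\Big[L_m+\sqrt{qL_m}+\min\Big\{\sqrt{pL_m},\ \frac qK\sqrt{\frac{pn}m}\Big\}\Big]. \tag{3.2}$$
*Run Algorithm 1 with $h=\lfloor c\varepsilon m\rfloor$ and $u=2\log(N/K)$. Use $B=I_p$ instead of the reduction step if $p\le u$ or if the first term attains the minimum in (3.2). Then the output satisfies $\mathbb E\,\mathrm{Err}\le\varepsilon$ for every $M\in\mathcal M(K,q,m,\eta)$.*

**Remark 3.1.** Call the spacing even if $C_0\le n/(Km)=O(1)$. For even spacing and $m\ge C_\varepsilon$, Theorems 2.2(b) and 3.2 match. The boundary then has order
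$$\sqrt q+\sqrt p\,\min\{1,q/\sqrt K\},$$
with no logarithmic factor, and it is attained in polynomial time.

### 3.2 The computational barrier

When $n/m\gg K$, condition (3.2) can exceed the statistical boundary by a power of $n$. We show that low-degree polynomials have the same limitation.

Suppose $m$ divides $n$ and $K\le n/m$. Put $\rho=Km/(4n)$. Take independent $b_i\sim\mathrm{Bernoulli}(\rho)$ and $v_i\sim N(0,I_q)$ for $i\le n/m$, and an independent $p\times q$ standard Gaussian matrix $U$. Give the $i$th stretch of $m$ observations the mean $\sigma\theta_i/\sqrt m$, where
$$\theta_i=b_i\sqrt{\eta/(pq)}\;Uv_i. \tag{3.3}$$
If $q/\log n\to\infty$, binomial and chi-square tail bounds show that this sequence lies in $\mathcal M(K,q,m,\eta/2)$ with probability tending to one.

**Theorem 3.3.** *Under the prior (3.3) and $N(0,\sigma^2I_p)$ noise, let $D\ge1$ and suppose that*
$$\zeta:=D^8\,\frac{\eta^2}{p}\max\Big\{1,\frac{K^2m}{q^2n}\Big\}<1.$$
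*Then every polynomial $f$ of degree at most $D$ satisfies $\mathbb E\{f(X)-b_1\}^2\ge\rho-\rho^2/(1-\zeta)$.*

The constant $f=\rho$ has error $\rho-\rho^2$. Hence polynomials of polylogarithmic degree learn essentially nothing about the active stretches when $\eta$ is below the last term of (3.2) by a suitable polylogarithmic factor. This is evidence of hardness for efficient algorithms, not a proof; the low-degree prediction can fail [Jia and Vijayaraghavan, 2026].

For illustration, take $p=n$, $K=n^{3/4}$, $q=n^{1/8}$ and $m$ a large constant. Up to logarithmic factors, the required energies are as follows.

| Setting | Energy |
|---|---|
| Subspace known | $n^{1/16}$ |
| Subspace unknown, any estimator | $n^{1/4}$ |
| Subspace unknown, Algorithm 1 and the low-degree barrier | $n^{3/8}$ |
| No subspace structure | $n^{1/2}$ |

## 4. Conclusion

A common mean deviation subspace lets changes share information, and under isotropic Gaussian noise (2.3) measures the value of this sharing. Apart from logarithms, a gain requires $q\ll\sqrt K$. The gain is efficiently available for even spacing, while short and widely separated segments appear to create a computational obstacle.

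Several restrictions remain. The procedures take $\sigma$ and the bound $K$ as given, and Algorithm 1 also uses $q$ and a minimum spacing. The exact constant is proved only in the regime of Theorem 2.3. The higher-moment features of Zhu et al. [2025] are covered by Section 3.1 only when their centered versions satisfy (3.1).

## Supplementary material: technical proofs

We take $\sigma=1$ unless stated otherwise. We use two standard facts [Davidson and Szarek, 2001, Vershynin, 2018].

**(F1)** A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathrm{Var}f\le1$ and $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/2}$. Consequently, for at most $e^{KL}$ nonnegative such functions with means at most $a$, we have $\mathbb E\max f^2\le(a+C\sqrt{KL})^2$.

**(F2)** An $a\times b$ standard Gaussian matrix with $b\le a$ has expected norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt b+x$ of $\sqrt a$. For independent random signs, the latter statement holds with $C(\sqrt b+x)$.

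### S1. Upper bounds in Theorems 2.1 and 2.2

Subtracting $\bar\mu$ from all columns changes neither $XP_z$ nor the loss. So assume $\bar\mu=0$. Then $\mathrm{rank}(M)\le q$ and $\mathrm{Loss}(z)=\|M\|_F^2-\|MP_z\|_F^2$. Write $Z=X-M$.

There are at most $e^{KL}$ sets $z$ of size $K$. Let $z^\circ$ be one that contains all true change points. In an orthonormal basis of the range of $P_z$, the matrix $XP_z$ becomes a $p\times K$ matrix $A_z+G_z$, where $\mathrm{rank}(A_z)\le q$ and $G_z$ is standard Gaussian. Define $R_z$ by
$$F_r(XP_z)=\|MP_z\|_F^2+2\langle MP_z,Z\rangle+R_z.$$
We have $\langle MP_z-M,Z\rangle=\sqrt{\mathrm{Loss}(z)}\,\xi_z$, where $\xi_z$ is standard normal or zero. Comparing $\hat z_r$ with $z^\circ$ gives
$$\mathrm{Loss}(\hat z_r)\le4\max_z\xi_z^2+2\big(\max_zR_z-R_{z^\circ}\big). \tag{S.1}$$

For $r=d$ we have $R_z=\|G_z\|_F^2\sim\chi^2_{pK}$. Hence (F1) yields
$$\mathbb E\,\mathrm{Loss}(\hat z_d)\le CK(\sqrt{pL}+L). \tag{S.2}$$

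For $r=q$, transpose if necessary so that $A=A_z$ and $G=G_z$ have size $\bar d\times d$, where $\bar d=\max(p,K)$. Then $F_q(A+G)=\max_Q\|(A+G)Q\|_F^2$, the maximum being over rank-$q$ projections of $\mathbb R^d$. Expanding the square,
$$R_z=\max_Q\Big\{\|GQ\|_F^2-\|A(I-Q)\|_F^2-2\langle A(I-Q),G\rangle\Big\}.$$
Let $P_A$ and $Q_A$ be fixed rank-$q$ projections with $P_AA=A=AQ_A$. Taking $Q=Q_A$ gives a lower bound on $R_z$. Replacing $G$ by $P_AG$ in the inner product and using $2xy-x^2\le y^2$ gives an upper bound. Together,
$$\|GQ_A\|_F^2\le R_z\le F_q(G)+\|P_AG\|_F^2.$$

The left side is $\chi^2_{q\bar d}$, and $\|P_AG\|_F^2$ is $\chi^2_{qd}$. The function $\sqrt{F_q}$ is a norm bounded by $\|\cdot\|_F$ and by $\sqrt q\|\cdot\|$. It is therefore 1-Lipschitz, and $\mathbb E\sqrt{F_q(G)}\le\sqrt q(\sqrt p+\sqrt K)$. Since $q(\sqrt p+\sqrt K)^2\le q\bar d+3q\sqrt{pK}$ and $qd\le q\sqrt{pK}$, (F1) and (S.1) give
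$$\mathbb E\,\mathrm{Loss}(\hat z_q)\le C\Big\{q\sqrt{pK}+\sqrt{q(p+K)KL}+KL\Big\}. \tag{S.3}$$
The smaller of the bounds (S.2) and (S.3) is at most $CK\mathcal E(L)$.

*Adaptation.* The matrices $X+W$ and $X-W$ are independent, each with noise variance 2. Condition on the first, and put $\pi_r=\sqrt{pKr}$. Expand as above. Up to a term not depending on $r$, the quantity $\|(X-W)P_{\hat z_r}\|_F^2$ differs from $-\mathrm{Loss}(\hat z_r)$ by at most $\mathrm{Loss}(\hat z_r)/2+w_r$. Here $w_r$ has the form $4\xi^2+2|\chi^2_{pK}-pK|$. Thus, for every $r$,
$$\tfrac12\mathrm{Loss}(\tilde z)\le\tfrac32\mathrm{Loss}(\hat z_r)+w_r+\pi_r+\max_j(w_j-\pi_j)_+.$$
Since $\mathbb P(w_j>x\sqrt{pK})\le Ce^{-cx}$, the last term has mean at most $C\sqrt{pK}\sum_je^{-c\sqrt j}\le C\sqrt{pK}$. Take $r=q$ and $r=d$, and note that $\pi_q\le q\sqrt{pK}$ and $\pi_d\le K\sqrt p$. This proves the upper bound in Theorem 2.1.

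*Locations.* Let $a_k=\min\{m_k,\mathrm{dist}(z_k^*,z)\}$. The window $(z_k^*-a_k,z_k^*+a_k]$ lies within one segment of $z$, so it contributes at least $a_k\|\delta_k\|^2/2$ to the loss. Each time point lies in at most two such windows. Hence $\mathrm{Loss}(z)\ge K\eta\,\mathrm{Err}(z)/4$, which proves Theorem 2.2(a). ∎

### S2. Lower bounds in Theorems 2.1 and 2.2

We hide a random low-rank matrix at random times and bound the information about those times by a second moment. Second-moment bounds for spiked matrices are standard; see Banks et al. [2018].

Fix positive integers $J,r,m$. Put $\nu=Jr$ and $T=\lfloor n/(\nu m)\rfloor-2$, and suppose $T\ge1$. Cut an initial part of the time axis into $J$ cells, each made of $T+2$ slots of length $rm$. In each cell, independently, choose one of the $T$ inner slots uniformly and call it *active*.

Let $\Theta$ be an independent random $p\times\nu$ matrix of rank at most $q$ whose columns have squared norm $\eta$. Cut the active slots into $\nu$ pieces of length $m$, and use the columns of $\Theta/\sqrt m$ as their means. The mean is zero elsewhere. There are at most $J(r+1)$ changes. With $\Theta'$ an independent copy of $\Theta$, put
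$$\mathcal I=\log\mathbb E\exp\langle\Theta,\Theta'\rangle.$$

**Lemma S1.** *(a) Suppose a list of at most $H<JT$ slots is chosen from the data, and let $N_{\rm hit}$ count its active members. Then*
$$\mathbb EN_{\rm hit}\le(\mathcal I+J)/\log(JT/H).$$

*(b) If $m=1$, then for each integer $w\ge1$, every estimator yields a list with $H=(K+1)(w+1)$ and*
$$\mathrm{Loss}(\hat z)\ge\nu\eta\,(1-N_{\rm hit}/J-1/T-2/w).$$

*(c) If $r=1$, every estimator yields a list with $H=2K$ and $\mathrm{Err}(\hat z)\ge(J-N_{\rm hit})/K$.*

*Proof.* (a) Let $\mathbb P$ be the joint law of the active slots and the data. Let $\mathbb Q$ be the law with the same slots and independent pure noise as data. Given the slots, the likelihood ratio has second moment $e^{\mathcal I}$ under $\mathbb Q$. Jensen's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$.

Under $\mathbb Q$, given the list, $N_{\rm hit}$ is a sum of independent indicators with total mean at most $H/T$. For $\beta>0$, the variational inequality for relative entropy gives
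$$\beta\,\mathbb E_{\mathbb P}N_{\rm hit}\le\mathcal I+\log\mathbb E_{\mathbb Q}e^{\beta N_{\rm hit}}\le\mathcal I+e^\beta H/T.$$
Take $e^\beta=JT/H$.

(b) List all slots that meet an estimated segment shorter than $wr$. If an estimated segment $I$ contains $a(I)$ active times, then
$$\|M\Pi_{\hat z}\|_F^2\le\eta\sum_Ia(I)^2/|I|.$$
Short segments contribute at most $\eta rN_{\rm hit}$ in total. Any other segment meets at most $|I|/(Tr)+2$ cells, so $a(I)/|I|\le1/T+2/w$. Subtract from $\|M\|_F^2=\nu\eta$.

(c) List the slots whose right endpoint is at distance less than $m$ from $\hat z$. The right endpoint of an unlisted active slot is a change point with $m_k=m$, and it contributes $1/K$. ∎

We take $\Theta=\sqrt\eta\,UV^\top$, where $U$ is $p\times q$ with orthonormal columns and $V$ is $\nu\times q$ with unit rows. A *sign matrix* has independent entries uniform on $\{\pm q^{-1/2}\}$. Put $p'=p^2/(p+q+1)$, so that $p'\ge p/3$.

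**Lemma S2.** *Let $q\le\min(p,\nu)$.*

*(a) If $U$ and $V$ are fixed, then $\mathcal I=\nu\eta$.*

*(b) If $U$ is fixed and $V$ is a sign matrix, then $\mathcal I\le\nu\eta^2/(2q)$.*

*(c) If $U$ is uniformly distributed and the rows of $V$ cycle through the coordinate vectors, then $\mathcal I\le\nu^2\eta^2/(qp')$.*

*(d) Let $U$ be uniformly distributed. Let $V$ be an independent sign matrix, conditioned on an event of probability at least $1/2$ on which $\|V\|^2\le\gamma\nu/q$. If $x:=\gamma\nu\eta^2/(p'q^2)<1$, then*
$$\mathcal I\le\log2-\tfrac12q^2\log(1-x).$$

*Proof.* Part (a) is immediate. In (b), $\langle\Theta,\Theta'\rangle$ is a sum of $\nu q$ independent signs multiplied by $\eta/q$.

For (c) and (d), we first show that a uniform $U$ satisfies, for every matrix $A$,
$$\mathbb E\exp\langle A,U\rangle\le\exp\{\|A\|_F^2/(2p')\}. \tag{S.4}$$
Write a $p\times q$ standard Gaussian matrix as $G=U\Omega^{1/2}$, where $\Omega=G^\top G$ is independent of $U$. By invariance, $\mathbb E\Omega^{1/2}=aI$ for a scalar $a$. Hölder's inequality gives
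$$pq=\mathbb E\,\mathrm{tr}\,\Omega\le(qa)^{2/3}(\mathbb E\,\mathrm{tr}\,\Omega^2)^{1/3},\qquad \mathbb E\,\mathrm{tr}\,\Omega^2=pq(p+q+1).$$
Hence $a^2\ge p'$. Since $U=\mathbb E(G\mid U)/a$, Jensen's inequality proves (S.4).

Now $\langle\Theta,\Theta'\rangle=\eta\langle U,U'V'^\top V\rangle$, so
$$e^{\mathcal I}\le\mathbb E\exp\{\eta^2\|V'^\top V\|_F^2/(2p')\}.$$
Part (c) follows from $\|V^\top V\|_F^2\le2\nu^2/q$.

For (d), fix $V'$ and remove the conditioning on $V$ at the cost of a factor 2. With $g$ a $q\times q$ standard Gaussian matrix, the remaining expectation is
$$\mathbb E_g\mathbb E_V\exp\{\eta\langle V'g,V\rangle/\sqrt{p'}\}\le\mathbb E_g\exp(x\|g\|_F^2/2)=(1-x)^{-q^2/2}.\qquad∎$$

To prove the lower bounds, take $r=1$ and $J=\nu=\lfloor K/2\rfloor\ge K/3$. If $q>\nu$, replace $q$ by $\nu$; this changes $\mathcal E$ by at most a constant factor. The construction lies in $\mathcal M(K,q,m,\eta)$.

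By (F2), part (d) of Lemma S2 applies with an absolute constant $\gamma$. Choose $C_0$ large, so that in particular $L_m\ge32$. The four parts of the lemma then give $\mathcal I\le JL_m/16$ whenever $\eta$ is at most a small constant times, respectively,
$$L_m,\qquad\sqrt{qL_m},\qquad\sqrt{pqL_m/K},\qquad\min\{\sqrt{pL_m},\,q\sqrt{p/K}\}.$$
The largest of these is at least $\mathcal E(L_m)/4$. So one of the four priors works for every $\eta\le c\,\mathcal E(L_m)$.

For $H\le9(K+1)$ we have $\log(JT/H)\ge\log\{n/(28Km)\}\ge L_m/2$. Thus $\mathbb EN_{\rm hit}\le J/4$. Lemma S1(c) gives $\mathbb E\,\mathrm{Err}\ge3J/(4K)\ge1/4$, proving Theorem 2.2(b). Lemma S1(b), with $m=1$, $w=8$ and $\eta=c\,\mathcal E(L)$, gives $\mathbb E\,\mathrm{Loss}\ge J\eta/4$. This completes Theorem 2.1. ∎

### S3. Proof of Theorem 2.3

The assumptions imply $q=o(d)$, $L\to\infty$ and $K\to\infty$.

**Below the threshold.** Fix $t<t'<1$ and an integer $r$ with $t'\sqrt{r/(r+1)}>t$. Use the construction of S2 with $m=1$, $J=\lfloor K/(r+1)\rfloor$ and $\eta=t'q\sqrt{p/\nu}$.

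In Lemma S2(d), condition on all eigenvalues of $V^\top V$ being $(1+o(1))\nu/q$. By (F2), this event can be chosen with probability tending to one. Since $M$ has only $\nu$ nonzero columns, the Cauchy–Schwarz inequality gives $n\Delta/2\succeq(1-\nu/n)MM^\top$. Hence
$$n\lambda_q(\Delta)/2\ge(1-o(1))\,t'\sqrt{p\nu}\ge t\sqrt{pK}$$
eventually, and the prior is supported on $\mathcal M_t$.

In Lemma S2(d) we have $x\to t'^2<1$, so $\mathcal I=O(q^2)=o(JL)$. For fixed $w$, $\log(JT/H)=L-O(1)$. Thus $\mathbb EN_{\rm hit}=o(J)$. Since $\mathrm{Loss}(\emptyset)\le\nu\eta$, Lemma S1(b) bounds the relative risk below by $1-2/w-o(1)$. Let $w\to\infty$. The relative loss never exceeds one, so the limit is one.

**Above the threshold.** We need the spike formula uniformly in the rank and the aspect ratio. Let $\phi(x)=2$ for $0\le x\le1$ and $\phi(x)=x+1/x$ for $x>1$. For a $p\times K$ matrix $A$, put
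$$\psi_j=p+K+\sqrt{pK}\,\phi\big(s_j(A)^2/\sqrt{pK}\big),\qquad\Psi(A)=\sum_{j\le q}\psi_j.$$

**Lemma S3.** *Let $\mathrm{rank}(A)\le q$, let $G$ be standard Gaussian, and let $T\ge2$ be an integer with $(T+1)q\le d$. Then*
$$\{\Psi(A)-2q\sqrt{pK}/T\}^{1/2}-C_Tq\ \le\ \mathbb E\sqrt{F_q(A+G)}\ \le\ \sqrt{\Psi(A)}+6q,$$
*where $C_T$ depends only on $T$.*

*Proof of the upper bound.* Remove the first $j-1$ terms of the singular value decomposition of $A$, and call the result $A'$. Put $s=\|A'\|=s_j(A)$. Weyl's inequality gives $s_j(A+G)\le\|A'+G\|$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum [Adler and Taylor, 2007]. For unit vectors, $\|uv^\top-u'v'^\top\|_F^2\le\|u-u'\|^2+\|v-v'\|^2$. Hence, with independent standard Gaussian vectors $g\in\mathbb R^p$ and $g'\in\mathbb R^K$,
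$$\mathbb E\|A'+G\|\le\mathbb E\max_{\|u\|=\|v\|=1}\{u^\top A'v+g^\top u+g'^\top v\}.$$

Let $\alpha$ and $\beta$ be the lengths of the projections of $u$ and $v$ onto the column and row spaces of $A'$. These spaces have dimension at most $q$. Also $\mathbb E|\|g\|-\sqrt p|\le\sqrt2$, and likewise for $g'$. The right side is therefore at most
$$2\sqrt q+2\sqrt2+\max_{\alpha,\beta\in[0,1]}\Big\{s\alpha\beta+\sqrt{p(1-\alpha^2)}+\sqrt{K(1-\beta^2)}\Big\}.$$
For $s>0$, two applications of the Cauchy–Schwarz inequality bound the expression in braces by
$$\sqrt{s^2\beta^2+p}+\sqrt{K(1-\beta^2)}\le\{(s^2+K)(1+p/s^2)\}^{1/2}.$$
This equals $\sqrt{\psi_j}$ if $s^2\ge\sqrt{pK}$. For smaller $s$, monotonicity of the maximum in $s$ again gives the bound $\sqrt{\psi_j}$.

Since $\mathrm{Var}\,s_j(A+G)\le1$, we obtain $\{\mathbb Es_j(A+G)^2\}^{1/2}\le\sqrt{\psi_j}+6\sqrt q$. The triangle inequality in $\mathbb R^q$ finishes this part.

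*Proof of the lower bound.* We use the block bidiagonal reduction of Bloemendal and Virág [2016]. By rotation, assume $A$ is zero apart from a diagonal upper left $q\times q$ block $A_{11}$. The first $q$ rows of $A+G$ are $(A_{11}+G_{11},\,G_{12})$. By Weyl's inequalities, their $j$th singular value $r_j$ satisfies
$$r_j\ge\sqrt{s_j(A)^2+K}-\omega,\qquad\omega=\|G_{11}\|+|s_q(G_{12})-\sqrt K|.$$
By (F2), $\mathbb E\omega\le C\sqrt q$.

Rotate these rows and all columns so that the first block row becomes $(R_1,0)$, where $R_1=\mathrm{diag}(r_j)$. Rotate the remaining rows so that the rest of the first block column becomes one positive semidefinite $q\times q$ block $S_1$ followed by zeros. Next rotate the remaining columns to reduce the second block row in the same way, and continue alternately. At each stage the unreduced part is standard Gaussian and independent of the earlier blocks.

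The first $Tq$ columns now form a block lower bidiagonal matrix, with diagonal blocks $R_1,\dots,R_T$ and subdiagonal blocks $S_1,\dots,S_T$. For $i\ge2$, $R_i^2$ is Wishart with $K-(i-1)q$ degrees of freedom. Each $S_i^2$ is Wishart with $p-iq$ degrees of freedom. Deleting the other columns cannot increase $F_q$.

Replace $R_i$ by $\sqrt KI$ for $i\ge2$, and every $S_i$ by $\sqrt pI$. By (F2), the change has expected operator norm at most $C_T\sqrt q$. It therefore alters $\mathbb E\sqrt{F_q}$ by at most $C_Tq$.

The resulting matrix is a direct sum of $q$ scalar bidiagonal matrices with nonnegative entries, and its $F_q$ is at least the sum of their squared norms. The norm of the $j$th is nondecreasing and 1-Lipschitz in $r_j$. At a further cost $Cq$, we may thus replace $r_j$ by $\sqrt{s_j(A)^2+K}$. The Gram matrix of the $j$th summand becomes
$$(p+K)I_T+\sqrt{pK}\,\{\mathcal A_T+\mathrm{diag}(x,0,\dots,0)\},\qquad x=s_j(A)^2/\sqrt{pK},$$
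where $\mathcal A_T$ is the adjacency matrix of a path on $T$ vertices.

For $x\le1$, the constant vector gives the matrix in braces a Rayleigh quotient of at least $2-2/T$. For $x>1$, the vector $(1,x^{-1},\dots,x^{-(T-1)})$ gives at least $x+1/x-1/T$. So the $j$th summand has squared norm at least $\psi_j-2\sqrt{pK}/T$. ∎

Now fix $t>1$ and $M\in\mathcal M_t$, and use the notation of S1. Since $KL=o(qd)$, the bound (S.3) is $O(q\sqrt{pK})$. Hence, for any fixed $b$, signals with $\|M\|_F^2>bq\sqrt{pK}$ have relative risk at most $C/b$. It suffices to prove uniform convergence over $\|M\|_F^2\le bq\sqrt{pK}$. For these signals, $\Psi(A_z)=O(q\bar d)$ for all $z$.

By (F1), with probability at least $1-2e^{-KL}$, every $\sqrt{F_q(XP_z)}$ is within $2\sqrt{KL}$ of its mean. Both $q$ and $\sqrt{KL}$ are $o(\sqrt{qd})$. On this event, the definition of $\hat z=\hat z_q$ and Lemma S3 give, for fixed $T$,
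$$\sqrt{\Psi(A_{\hat z})}\ge\{\Psi(A_{z^\circ})-2q\sqrt{pK}/T\}^{1/2}-o(\sqrt{qd}).$$
Squaring and using $d\bar d=pK$,
$$\Psi(A_{z^\circ})-\Psi(A_{\hat z})\le\{2/T+o(1)\}\,q\sqrt{pK}. \tag{S.5}$$

Put $x_j=s_j(M)^2/\sqrt{pK}\ge t$ and $x_j'=s_j(MP_{\hat z})^2/\sqrt{pK}\le x_j$. The function $\phi$ is convex, so
$$\phi(x_j)-\phi(x_j')\ge\frac{\phi(x_j)-\phi(0)}{x_j}(x_j-x_j')\ge(1-1/t)^2(x_j-x_j').$$
Summing over $j$, the left side of (S.5) is at least $(1-1/t)^2\mathrm{Loss}(\hat z)$. Since $\mathrm{Loss}(\emptyset)\ge q\sqrt{pK}$, the relative risk is at most $2(1-1/t)^{-2}/T+o(1)$. Let $T\to\infty$ and then $b\to\infty$. ∎

### S4. Proofs of Theorems 3.1 and 3.2

**The signal.** Put $\theta_k=\sqrt h\,\delta_k/2$, so that $\|\theta_k\|^2=e_k/4$. With $\Gamma=\sum_k\theta_k\theta_k^\top$, we have $\theta_k\theta_k^\top\preceq\ell_k\Gamma$. Write $Y_a=\Theta_a+Z_a$, where $\Theta_a=\mathbb EY_a$.

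Let $b_k=\lceil z_k^*/(4h)\rceil$. These indices lie between $4$ and $N-3$ and are at least 4 apart. Columns $b_k-1,b_k,b_k+1$ of $\Theta_a$ equal $f\theta_k,\ \theta_k,\ (1-f)\theta_k$, for some $f=f_{a,k}\in[0,1]$. All other columns vanish. Therefore $\Theta_a\Theta_{a'}^\top$ is symmetric and
$$\Gamma\preceq\Theta_a\Theta_{a'}^\top\preceq2\Gamma\quad\text{for all }a,a'. \tag{S.6}$$

**The noise.** The $Z_a$ are independent. The differencing operator has norm at most 2, so $\mathbb E\exp\langle A,Z_a\rangle\le\exp(\|A\|_F^2/2)$ for every $A$. For fixed $A_1,A_2$, a union bound over nets of the two unit spheres gives, with probability at least $1-e^{-x}$,
$$\|A_1Z_aA_2\|\le C\|A_1\|\|A_2\|\sqrt{\mathrm{rank}A_1+\mathrm{rank}A_2+x}. \tag{S.7}$$
For Theorem 3.1 we use $x=\min(p,N)$, conditioning on one noise matrix when two are multiplied. Let $\beta$ be a sufficiently large constant multiple of $\sqrt{pN}$.

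**Proof of Theorem 3.1 for $p<N$.** Let $Q_a$ project onto the row space of $\Theta_a$. By (S.7), with the stated probability,
$$\|Z_1Q_2\|+\|Z_2Q_1\|\le C\sqrt p,\qquad\|Z_1Z_2^\top\|\le C\sqrt{pN}.$$
For a unit vector $v$, the two mixed terms in $v^\top Y_1Y_2^\top v$ total at most $C\sqrt{p\,v^\top\Gamma v}\le v^\top\Gamma v/2+Cp$ in absolute value. By (S.6),
$$\Gamma/2-\beta I\preceq(Y_1Y_2^\top+Y_2Y_1^\top)/2\preceq3\Gamma+\beta I.$$
All eigenvalues of the middle matrix after the $q$th are thus at most $\beta$. Hence $v^\top\Gamma v\le4\beta$ for unit $v$ orthogonal to the columns of $B$. It follows that $\|(I-BB^\top)\theta_k\|^2\le4\beta\ell_k$. Under the hypothesis on $e_k$, this is at most $\|\theta_k\|^2/2$.

**Proof of Theorem 3.1 for $p\ge N$.** Let $P$ project onto $S$, and put $R=Z_1^\top(I-P)Z_2$. By (S.7), with the stated probability,
$$\|R\|\le C\sqrt{pN},\qquad\|Z_2\|\le C\sqrt p,\qquad\omega:=\max_{a=1,2}\|PZ_a\|\le C\sqrt N.$$
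Since $Y_1^\top Y_2=Y_1^\top PY_2+R$, we have $s_{q+1}(Y_1^\top Y_2)\le\|R\|$.

Take a unit vector $y$ orthogonal to the columns of $V$, and put $w=PY_2y$. Then $\|Y_1^\top w\|\le2\|R\|$. By (S.6),
$$\|w\|^2\le\|Y_2^\top w\|\le\sqrt2\|\Theta_1^\top w\|+\omega\|w\|\le2\sqrt2\|R\|+3\omega\|w\|.$$
Hence $\|\Theta_2y\|^2\le(\|w\|+\omega)^2\le\beta$. With $H=\Theta_2V$, this gives
$$\Gamma\preceq\Theta_2\Theta_2^\top\preceq HH^\top+\beta I.$$

Fix $k$ satisfying the hypothesis, and write $\theta=\theta_k$. Then $\lambda:=\|\theta\|^2/(2\ell_k)\ge\max(\beta,4\omega^2)$. From $\theta\theta^\top\preceq\ell_k(HH^\top+\lambda I)$ we get $\theta^\top(HH^\top+\lambda I)^{-1}\theta\le\ell_k$. The vector $g=H^\top(HH^\top+\lambda I)^{-1}\theta$ therefore satisfies
$$\|Hg\|\le\|\theta\|,\qquad\|g\|\le\frac{\|\theta\|}{2\sqrt\lambda},\qquad\langle Hg,\theta\rangle\ge\|\theta\|^2-\lambda\ell_k=\frac{\|\theta\|^2}2.$$
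Because $\theta\in S$, it follows that
$$\langle Y_2Vg,\theta\rangle\ge\frac{\|\theta\|^2}2-\omega\|g\|\|\theta\|\ge\frac{\|\theta\|^2}4,\qquad\|Y_2Vg\|\le\|\theta\|\big(1+C\sqrt{p/\lambda}\big).$$
The vector $Y_2Vg$ lies in the range of $B$. Hence $\|B^\top\theta\|^2\ge c\min(1,\lambda/p)\|\theta\|^2$. ∎

**Proof of Theorem 3.2.** Write $h=\lfloor\varepsilon'm\rfloor$, where $\varepsilon'=c\varepsilon$ and $c$ is small. For $C_\varepsilon$ large,
$$\frac K{8\varepsilon'}\le N\le\frac n{2\varepsilon'm},\qquad1\le u\le\frac NK,\qquad Ne^{-u}\le8\varepsilon'K,\qquad e_k\ge\frac{\varepsilon'\eta}2.$$
Also $u$ is at most $L_m$ times a constant depending on $\varepsilon$.

Condition on $B$, which is independent of $Y_3$ and $Y_4$. The projected noise vectors $\xi,\xi'$ at a given block are independent and sub-Gaussian. Bounding $\|\xi\|$ first and then conditioning on $\xi$ shows that $|\langle\xi,\xi'\rangle|\le\tau$ with probability at least $1-Ce^{-u}$, for suitable $C_1$. Call a flag *false* if it is outside all triples $\{b_k-1,b_k,b_k+1\}$. The expected number of false flags is at most $C\varepsilon'K$.

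At block $b_k$, put $g=B^\top\theta_k$. With probability at least $1-Ce^{-u}$, the statistic satisfies
$$\|g\|^2+\langle g,\xi+\xi'\rangle+\langle\xi,\xi'\rangle\ge\|g\|^2/2-Cu-\tau.$$
On this event, $b_k$ is flagged if $\|B^\top\theta_k\|^2\ge C\tau$. When $B=I_p$ is used, (3.2) ensures this for every $k$.

Otherwise $u\le\min(p,N)$, so the event of Theorem 3.1 fails with probability at most $Ce^{-u}\le C\varepsilon'$. All but $\varepsilon'K$ changes have $\ell_k\le q/(\varepsilon'K)$. By (3.2), $e_k\ge\Lambda(\tau+q\sqrt{pN}/K)$, where $\Lambda$ can be made arbitrarily large by increasing $C_\varepsilon$. For these changes Theorem 3.1 applies, and
$$\frac{e_k^2}{p\ell_k}\ge\Lambda^2\varepsilon'\,\frac{qN}K\ge\Lambda^2\varepsilon'qu\ge c\Lambda^2\varepsilon'\tau.$$
Thus $\|B^\top\theta_k\|^2\ge C\tau$ for all of them. In both cases, the expected number of unflagged $b_k$ is at most $C\varepsilon'K$.

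A flagged $b_k$ has a retained block within distance 2, whose endpoint is within $12h$ of $z_k^*$. Each triple contains at most one retained block. So the number of discarded blocks is at most the number of false flags, and each discarded block serves at most two changes. Therefore $\mathbb E\,\mathrm{Err}\le12h/m+C\varepsilon'\le\varepsilon$. ∎

### S5. Proof of Theorem 3.3

In this proof $N=n/m$. Conditioning a polynomial on the sums over the $N$ stretches increases neither its degree nor its error. We may therefore assume that the data are $\theta_i+\xi_i$, $i\le N$, with standard Gaussian $\xi_i$.

For such additive Gaussian models, Schramm and Wein [2022, Fact 1.1, Theorem 2.2 and Section 2.5] proved that
$$\inf_{\deg f\le D}\mathbb E(f-b_1)^2\ge\mathbb Eb_1^2-\sum_{s=0}^D\frac1{s!}\sum_{e_1,\dots,e_s}\kappa(b_1,\theta_{e_1},\dots,\theta_{e_s})^2. \tag{S.8}$$
Here $\kappa$ denotes the joint cumulant, and each $e=(j,i)$ indexes coordinate $j$ of $\theta_i$. The term $s=0$ equals $\rho^2$.

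As in Even et al. [2025], we condition on latent variables and use the law of total cumulance [Brillinger, 1969]. Given $b=(b_i)$, each entry of the signal is a sum of $q$ independent products of Gaussian variables. By Wick's formula, a conditional cumulant is a sum over pairs of perfect matchings whose union is a single cycle. One matching pairs equal coordinates, the other pairs equal times, and the cycle carries a factor $q$.

Thus odd $s$ contributes nothing, and for $s=2l$,
$$\kappa(b_1,\theta_{e_1},\dots,\theta_{e_{2l}})=\Big(\frac\eta{pq}\Big)^l\sum_{\pi,\pi'}\mathbf 1_{\pi,\pi'}\;q^{t}\,\kappa(b_1,b_{I_1},\dots,b_{I_t}). \tag{S.9}$$
The sum is over pairs of perfect matchings of $\{1,\dots,2l\}$. The indicator requires equal coordinates on the pairs of $\pi$ and equal times on the pairs of $\pi'$. The union of $\pi$ and $\pi'$ has $t$ cycles, $I_a$ is the set of times on the $a$th cycle, and $b_I=\prod_{i\in I}b_i$.

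By independence, the last cumulant vanishes unless the sets $\{1\},I_1,\dots,I_t$ have a connected intersection graph. In that case their union has size
$$v\le1+\sum_a(|I_a|-1)\le1+l-t.$$
Each product of moments in the moment–cumulant formula is at most $\rho^v$. The cumulant is therefore at most $(t+1)^{t+1}\rho^v\le(2l)^{2l}\rho^v$ in absolute value.

Fix $(\pi,\pi')$. There are $p^l$ choices of coordinates, and at most $N^{v-1}l^l$ choices of times for each $v$. The sum over $e_1,\dots,e_{2l}$ of the square of the corresponding term in (S.9) is at most
$$\Big(\frac\eta{pq}\Big)^{2l}q^{2t}p^l(2l)^{4l}\,l^{l+1}\rho^2\max(1,N\rho^2)^{l-t}\le\rho^2(2l)^{6l}\Big\{\frac{\eta^2}p\max\Big(1,\frac{N\rho^2}{q^2}\Big)\Big\}^l.$$

There are $\{(2l-1)!!\}^2\le(2l)!$ pairs of matchings, and $N\rho^2\le K^2m/n$. By Minkowski's inequality and $(2l)!\le(2l)^{2l}$, the term $s=2l\le D$ in (S.8) is at most $\rho^2\zeta^l$. Summing over $l\ge0$ proves the theorem. ∎
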